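# RETHINKING FALSE POSITIVES: CERTIFIED DETECTION REFINEMENT REACHES THE BAYES THRESHOLD OF INDEPENDENT CLUTTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Object detectors emit many false positives, and those seen during calibration need not resemble those met after deployment. We ask what accuracy can be *certified* by a refinement calibrated on true detections alone. We assume finitely many possible boxes and i.i.d. sets of true detections. We construct certificates for average precision (AP) and for the number of errors that are valid in finite samples under arbitrary false detections. On i.i.d. streams they asymptotically attain the best value any method can certify, which solves an optimal transport problem. Our main theorem compares this value with the Bayes rule. If the false boxes happen to fire independently, near-perfect detection can be certified up to the same critical clutter level as the Bayes rule that knows the whole model. This holds for every distribution of true scenes. For intermediate AP, we match the Bayes rule facing K times more independent clutter, up to a loss that vanishes as K grows and cannot be removed for fixed K. The results are statistical: sample size and computation can be exponential in the number of possible boxes.

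## 1 INTRODUCTION

An object detector maps an image, a point cloud or a clip to a set of candidate boxes. Its output can be written as

$$X=f_{\rm det}(I)=Y\cup F, \tag{1}$$

where $Y$ contains the true detections and $F$ the false ones. Often $F$ is much larger than $Y$, so a refinement step must decide which boxes to trust.

Anonymous (2026) proposed that this step should work online, treat the boxes of a sample as a group, and be calibrated on true detections only, since false detections are too diverse to model. Their Online Group Testing framework bounds the expected share of true boxes among the *deleted* ones. Their goals, however, are precision and AP, for which the evidence is experimental. A guarantee on these quantities appears to require the very model of $F$ that was given up. This leaves the question:

> *What detection accuracy can be guaranteed with no model of the false detections, and how much is lost by not having one?*

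Existing tools do not answer it. Conformal and semi-supervised novelty detection (Bates et al., 2023; Marandon et al., 2024; Blanchard et al., 2010) and positive-unlabeled evaluation (Jain et al., 2017) score items one at a time. Section 4 shows that this can give AP near 0 where AP near 1 is certifiable. Risk control (Angelopoulos et al., 2021) needs representative false detections. Prediction under adversarial injections (Goel et al., 2023; Blanchard et al., 2026) uses label feedback. Recovery thresholds for planted structures (Ding et al., 2023; Mossel et al., 2023; Lee et al., 2025) take the noise model as known. Semirandom models (Feige & Kilian, 2001; Moitra et al., 2016) let an adversary modify the noise, but still trust an underlying noise law.

We start from one observation. Whatever the false detections are, the true ones must form a subset of each output, and these subsets must be distributed like the calibration scenes. We call any such choice of subsets an *explanation*, and certify what holds under all explanations. This uses the optimal transport approach to partial identification (Galichon & Henry, 2011; Ji et al., 2023) and the idea of a least favorable distribution (Huber & Strassen, 1973). The main difficulty is to show that so cautious a guarantee can be strong. Our contributions are as follows.

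- We determine the best AP and error that can be certified on an i.i.d. stream. Our Scene Transport Certification (STC) framework attains both asymptotically, and remains valid under arbitrary adaptive false detections.

- We prove that certification does not move the threshold for near-perfect detection in independent clutter. Suppose the Bayes rule makes $\varepsilon$ errors per object when the clutter rates are multiplied by $1+\delta$. Then $O_\delta(\varepsilon\log(e/\varepsilon))$ errors per object can be certified at the original rates. The constant does not depend on the scene distribution or the number of boxes.

- We extend the comparison to all values of AP, at the price of a growing factor in the clutter rates, and show that no fixed factor suffices.

## 2 PRELIMINARIES

### 2.1 DETECTION STREAMS

Let $\mathcal X$ be a finite set of possible detections, such as boxes with quantized coordinates, class and confidence. A *scene* is the set $Y\subseteq\mathcal X$ of true detections in one sample. These labels are fixed and are not reassigned after refinement. The scene has an arbitrary law $P$ with $m=\mathbb E|Y|>0$. Logarithms are natural.

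**Definition 1 (Stream).** The calibration scenes $Z_1,\dots,Z_n$ are i.i.d. from $P$. At step $t$, a scene $Y_t\sim P$ is drawn independently of the calibration set and the past, and only a set $X_t\supseteq Y_t$ is observed. The false detections $X_t\setminus Y_t$ may depend arbitrarily on $Y_t$, the calibration set and the past, including past decisions. The stream is *i.i.d. with law $\pi$* if the pairs $(X_t,Y_t)$ are i.i.d. from $\pi$, independently of the calibration set and the method's randomness.

### 2.2 ERROR AND AVERAGE PRECISION

All counts are averaged over a rule's own randomization.

**Definition 2 (Error and AP).** A *filter* outputs keep probabilities $s\in[0,1]^X$. Its error $\|s-\mathbf 1_Y\|_1$ counts false positives plus false negatives.

A *scoring rule* $v$ gives each $x\in X$ a random score, with a continuous law depending on $(X,x)$. Under a law $\pi$ of $(X,Y)$, let $G(u)$ be the expected number of true boxes above the threshold that keeps $u$ boxes on average. Put $G(u)=m$ for $u\ge\mathbb E|X|$. Precision is $G(u)/u$, recall is $G(u)/m$, and

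$$\mathrm{AP}(v,\pi)=\frac1m\int_0^\infty\frac{G(u)}u\,dG(u)=\frac1{2m}\int_0^\infty\Big(\frac{G(u)}u\Big)^2du. \tag{2}$$

The second form follows by integration by parts. Here $m$ is computed under $\pi$, and AP is 0 if $m=0$. The test-set value $\mathrm{AP}_T$ is (2) with counts averaged over the $T$ samples. For a strict ranking with $M$ true boxes, it is within $(1+\log M)/M$ of the usual non-interpolated AP.

For functions of $(X,x)$, write $\langle f,h\rangle=\mathbb E\sum_{x\in X}f(X,x)h(X,x)$ and $\|f\|^2=\langle f,f\rangle$.

**Definition 3 (Bayes values).** Let $\eta_\pi(X,x)=\pi(x\in Y\mid X)$. The best AP and the least error per object available to someone who knows $\pi$ are

$$\mathrm{AP}(\pi)=\max_v\mathrm{AP}(v,\pi),\qquad \mathrm{Err}(\pi)=\frac1m\big\langle\min(\eta_\pi,1-\eta_\pi),1\big\rangle. \tag{3}$$

**Lemma 4.** For every $\pi$ with $m>0$, we have $1-\mathrm{AP}(\pi)\le\mathrm{Err}(\pi)\le2\sqrt{1-\mathrm{AP}(\pi)}$.

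The proof is in Appendix B.1. Thus the two metrics define the same notion of near-perfect detection.

## 3 METHODOLOGY

We first formulate refinement as a transport problem. We then construct the certificates and state their guarantees.

### 3.1 A TRANSPORT PERSPECTIVE FOR OBJECT DETECTION

Calibration reveals $P$, and an i.i.d. stream reveals the law $Q$ of $X$. Neither reveals how the two are coupled.

**Definition 5 (Explanations).** Let $\Pi(P,Q)$ be the set of laws of pairs $(X,Y)$ with $X\sim Q$, $Y\sim P$ and $Y\subseteq X$. Whenever this set is nonempty, define

$$\mathrm{AP}^*(P,Q)=\min_{\pi\in\Pi(P,Q)}\mathrm{AP}(\pi),\qquad \mathrm{Err}^*(P,Q)=\max_{\pi\in\Pi(P,Q)}\mathrm{Err}(\pi). \tag{4}$$

These values can be far from the Bayes values. Let $Y$ be $\{a\}$ or $\{b\}$ with equal probability, and let $X$ be $\{a,b,a'\}$ or $\{a,b,b'\}$ respectively. The false box $a'$ or $b'$ reveals the scene, so $\mathrm{AP}(\pi)=1$. Another explanation chooses between $a$ and $b$ by a fair coin, and $\mathrm{AP}^*=1/2$.

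### 3.2 CONSTRUCTION OF THE AP CERTIFICATE

Fix $\alpha\in(0,1)$ and set

$$r_j=\frac{1+\sqrt{2\log(2j(j+1)/\alpha)}}{\sqrt j}. \tag{5}$$

Let $\hat P$ be the empirical law of the calibration scenes, and $\hat Q_T$ that of $X_1,\dots,X_T$. Distances between laws are Euclidean unless marked otherwise. For a scoring rule $\hat v$, define

$$\underline{\mathrm{AP}}_T=\inf\big\{\mathrm{AP}(\hat v,\pi):\ \pi\in\Pi(P',\hat Q_T),\ \|P'-\hat P\|_2\le r_n+r_T\big\}, \tag{6}$$

with value 0 if the set is empty.

**Algorithm 1** Certified ranking

1. **Input:** $\hat P$, and the empirical law $\hat Q_0$ of $n$ unlabeled warm-up samples from the stream. Time is counted after the warm-up.
2. Let $\hat\Pi$ be the union of $\Pi(P',Q')$ over all $P'$ within $r_n$ of $\hat P$ and all $Q'$ within $r_n$ of $\hat Q_0$.
3. Choose $\hat v$ maximizing $\inf_{\pi\in\hat\Pi}\mathrm{AP}(v,\pi)$ to within $1/n$. If $\hat\Pi$ is empty, choose any rule.
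4. **Output:** scores from $\hat v$ for each arriving sample, and the bound (6).

### 3.3 ONLINE FILTERING PROCEDURE

For keep-or-delete decisions, the dual of (4) gives a rule that adapts to changing false detections. Let $\psi$ map scenes into a Euclidean unit ball. The *indicator features* map different scenes to orthonormal vectors. Put $\bar\psi=\mathbb E\psi(Y)$ and $\hat\psi=\frac1n\sum_i\psi(Z_i)$. Each sample defines a zero-sum game with value

$$V(w,X)=\min_{s\in[0,1]^X}\ \max_{A\subseteq X}\ \big\{\|s-\mathbf 1_A\|_1+w^\top\psi(A)\big\}. \tag{7}$$

Here $w^\top\psi(A)$ scores how plausible $A$ is as a scene. We learn $w$ by online gradient descent (Zinkevich, 2003).

**Algorithm 2** Certified filter

1. **Input:** $\hat\psi$ and a radius $R>0$. Set $w_1=0$.
2. **For** $t=1,2,\dots$, solve (7) at $(w_t,X_t)$. Let $s_t$ be optimal, and let $\kappa_t$ be an optimal mixed strategy over subsets $A$.
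3. Keep each $x\in X_t$ with probability $s_t(x)$.
4. Let $w_{t+1}$ be the projection of $w_t-\frac R{\sqrt t}(\mathbb E_{\kappa_t}\psi-\hat\psi)$ onto the ball of radius $R$.
5. **Output** at time $T$: $\ U_T=\frac1T\sum_{t\le T}\big[V(w_t,X_t)-w_t^\top\hat\psi\big]+R(r_n+r_T)$.

Appendix A assembles the complete framework.

### 3.4 THEORETICAL GUARANTEE FOR STC

We establish validity, then optimality among all certificates, and finally the comparison with the Bayes rule.

**Theorem 6 (Validity).** *For every stream in Definition 1, each of the following holds with probability at least $1-\alpha$, simultaneously for all $T$.*

*(a) Algorithm 1 satisfies $\mathrm{AP}_T\ge\underline{\mathrm{AP}}_T$.*

*(b) Algorithm 2 satisfies*

$$\frac1T\sum_{t\le T}\|s_t-\mathbf 1_{Y_t}\|_1\le U_T\le\min_{\|w\|_2\le R}\Big\{\frac1T\sum_{t\le T}V(w,X_t)-w^\top\bar\psi\Big\}+R(2r_n+4r_T). \tag{8}$$

The proof is in Appendix B.2. In particular, if the filter keeps $N_T>0$ boxes per sample, its precision is at least $1-U_T/N_T$. This bound uses no test labels.

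**Theorem 7 (Exact limit of certification).** *Fix $P$ and $Q$, and let the stream be i.i.d. with a law in $\Pi(P,Q)$.*

*(a) Some scoring rule $v^*$ satisfies $\mathrm{AP}(v^*,\pi)\ge\mathrm{AP}^*(P,Q)$ for all $\pi\in\Pi(P,Q)$.*

*(b) Let $n\to\infty$ with $T\ge n$, and use indicator features and $R=n^{1/4}$. Then*

$$\underline{\mathrm{AP}}_T\ge\mathrm{AP}^*(P,Q)-o_{\mathbb P}(1),\qquad U_T\le m\,\mathrm{Err}^*(P,Q)+o_{\mathbb P}(1).$$

*The second bound also holds for any stream with $X_t\subseteq\tilde X_t$, where the $\tilde X_t$ are i.i.d. from $Q$.*

*(c) Consider any method, even an offline one that knows $P$ and $Q$. Suppose it reports a lower bound on its $\mathrm{AP}_T$ that holds with probability at least $1-\alpha$ under every law in $\Pi(P,Q)$. Then, for each $\gamma>0$, the bound exceeds $\mathrm{AP}^*+\gamma$ with probability at most $\alpha+o(1)$ as $T\to\infty$. Likewise, a valid upper bound on its average error falls below $m\,\mathrm{Err}^*-\gamma$ with probability at most $\alpha+o(1)$.*

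The proof is in Appendix B.3. We now evaluate this limit on the standard model of clutter. The algorithms are not told that the model holds, and their validity does not depend on it.

**Definition 8 (Independent clutter).** Fix rates $p_x>0$. A level $\lambda>0$ is *admissible* if $\lambda p_x\le1$ for all $x$. Let $W_\lambda$ contain each $x$ with probability $\lambda p_x$, independently of the other boxes and of $Y$. Put $X^\lambda=Y\cup W_\lambda$. Let $\pi_\lambda$ be the law of $(X^\lambda,Y)$, let $Q_\lambda$ be the law of $X^\lambda$, and define

$$\eta_\lambda=\eta_{\pi_\lambda},\qquad q(\lambda)=\|\eta_\lambda\|^2,\qquad H(\lambda)=H(Y\mid X^\lambda),$$

where the last quantity is conditional Shannon entropy.

The next lemma is the key step. It shows that an explanation can build recognizable scenes out of clutter only if adding more clutter creates substantial entropy.

**Lemma 9 (Entropy bound for explanations).** *Let $a,b>0$ and $c>1$, with $ca+b$ admissible. For every $\pi\in\Pi(P,Q_a)$ there is a function $\rho$ with $0\le\rho\le\eta_\pi$ such that*

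$$\langle\rho,1\rangle=q(b),\qquad \langle\rho,1-\eta_a\rangle\le\frac{H(ca+b)-H(b)}{\log c}. \tag{9}$$

The proof is in Appendix B.4. It uses posterior resampling in a planted model, a device also used by Mossel et al. (2022) for the spread lemma.

Write $Q\preceq Q'$ if the two laws can be coupled so that $X\subseteq X'$. For example, $Q\preceq Q_1$ when an adversary who sees $Y$ and $W_1$ selects the false detections from $W_1$.

**Theorem 10 (Main theorem).** *Let $P$ be any scene law, let $\delta\in(0,1]$ with $1+\delta$ admissible, and put $\varepsilon=\mathrm{Err}(\pi_{1+\delta})$. For every $Q\preceq Q_1$ with $\Pi(P,Q)\neq\emptyset$,*

$$1-\mathrm{AP}^*(P,Q)\ \le\ \mathrm{Err}^*(P,Q)\ \le\ \frac7\delta\log\Big(\frac4\delta\Big)\,\varepsilon\log\frac e\varepsilon. \tag{10}$$

**Corollary 11 (The thresholds coincide).** *Take any sequence of box sets, scene laws and clutter rates. Over the levels that are admissible throughout the sequence,*

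$$\sup\{\lambda:\mathrm{AP}^*(P,Q_\lambda)\to1\}=\sup\{\lambda:\mathrm{AP}(\pi_\lambda)\to1\}. \tag{11}$$

The proofs are in Appendix B.5. Away from near-perfect detection, a weaker comparison holds and a loss is unavoidable.

**Theorem 12 (All values of AP).**

*(a) Let $L\ge2$ be an integer, and let $K\ge L^L$ with $2K$ admissible. For every $P$ and every $Q\preceq Q_1$ with $\Pi(P,Q)\ne\emptyset$,*

$$\mathrm{AP}^*(P,Q)\ge\mathrm{AP}(\pi_K)-8/\sqrt L. \tag{12}$$

*(b) For every $K\ge1$ and $\gamma>0$, there are a scene law and clutter rates, with $2K$ admissible, such that $\mathrm{AP}^*(P,Q_1)\le\gamma$ and $\mathrm{AP}(\pi_K)\ge\frac1{K+1}-\gamma$.*

The proof is in Appendix B.6. The worst-case loss therefore lies between $1/(K+1)$ and $O(\sqrt{\log\log K/\log K})$. We do not determine its order.

## 4 EXAMPLES

We report no experiments. Instead, we compute the certified threshold in two idealized tasks.

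**Tracking through a clip.** An object makes $k$ i.i.d. moves from a fixed law $\nu$ on $D\ge2$ moves, with full support and entropy $h$. Detections are the non-root nodes of the $D$-ary tree of depth $k$, and the scene is the object's path. Related Bayesian models were studied by Yuille & Coughlan (2000) and Arias-Castro et al. (2008). Set $p_x=e^{-h}$.

**Proposition 13.** *Fix an admissible $\lambda$ and let $k\to\infty$. If $\lambda<1$, then $\mathrm{AP}^*(P,Q_\lambda)\to1$. If $\lambda>1$, then even $\mathrm{AP}(\pi_\lambda)\to0$. For every such $\lambda$, the best AP of a rule that scores each box from its own attributes alone tends to 0.*

The proof is in Appendix B.7. Below the threshold, using the whole group raises AP from 0 to a certifiable 1.

**Associating objects across two frames.** Let $\mathcal X$ be the $k^2$ possible links between two sets of $k$ objects. Let the scene be a uniform perfect matching, and set $p_x=1/k$. The unweighted case of Ding et al. (2023) states that a vanishing fraction of errors is achievable for $\lambda\le1$ and impossible for fixed $\lambda>1$. By Corollary 11, the threshold for certified association is also $\lambda=1$.

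## 5 CONCLUSION

Calibration on true detections alone can certify precision and AP, and a transport problem gives the exact limits for AP and error. Under independent clutter, giving up the model of false detections leaves the threshold for near-perfect detection unchanged. The results need calibration and test scenes to share one law. Attaining the limits can also require learning that law in full and searching over exponentially many subsets. Efficient versions for structured scenes remain open.

## REPRODUCIBILITY STATEMENT

All results are theoretical. Sections 2 and 3 state the assumptions, and Appendix B contains the proofs.

## A COMPLETE STC FRAMEWORK

**Algorithm 3** The STC framework

1. Run the detector on $n$ labeled samples. Store the true detections of each sample as one scene.
2. For each arriving sample $I_t$, compute $X_t=f_{\rm det}(I_t)$.
3. For a ranking, apply Algorithm 1 and report $\underline{\mathrm{AP}}_T$.
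4. For keep-or-delete decisions, apply Algorithm 2 and report $U_T$.

## B OMITTED PROOFS

### B.1 BASIC PROPERTIES AND PROOF OF LEMMA 4

**AP as a squared norm.** For $f\ge0$, define

$$G_f(u)=\max\{\langle s,f\rangle:0\le s\le1,\ \langle s,1\rangle\le u\},\qquad \|f\|_{\rm AP}^2=\frac12\int_0^\infty\Big(\frac{G_f(u)}u\Big)^2du.$$

Sorting by $f$ attains the maximum for all $u$ at once. Hence $\mathrm{AP}(\pi)=\|\eta_\pi\|_{\rm AP}^2/m$. Since $G_f(u)$ is monotone and subadditive in $f$, so is $\|f\|_{\rm AP}$.

The function $G_f$ is concave, and $G_f'$ is the decreasing rearrangement of $f$. Concavity gives $G_f(u)/u\ge G_f'(u)$, and Hardy's inequality gives $\int(G_f/u)^2\le4\int(G_f')^2$. Using both forms in (2),

$$\|f\|^2\le\|f\|_{\rm AP}^2\le2\|f\|^2. \tag{13}$$

*Proof of Lemma 4.* Write $\eta=\eta_\pi$. Since $\langle\eta,1\rangle=m$, (13) gives

$$1-\mathrm{AP}(\pi)\le\langle\eta,1-\eta\rangle/m\le\mathrm{Err}(\pi).$$

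Let $\beta=1-G_\eta(m)/m$. The threshold that keeps $m$ boxes on average makes $\beta m$ errors of each kind, so $\mathrm{Err}(\pi)\le2\beta$. The remaining fraction $\beta$ of true boxes is retrieved at precision at most $1-\beta$. Thus $1-\mathrm{AP}(\pi)\ge\beta^2$. ∎

**Monotonicity.** Suppose $X'\supseteq X$ is conditionally independent of $Y$ given $X$. A rule that observes $X$ can simulate $X'$ and discard the added boxes. Passing from $X$ to $X'$ therefore cannot raise the Bayes AP or lower the Bayes error. By Jensen's inequality, it cannot raise $\|\eta\|^2$ either. This has two consequences.

- **(M1)** The functions $q(\lambda)$ and $\mathrm{AP}(\pi_\lambda)$ are nonincreasing, and $\mathrm{Err}(\pi_\lambda)$ is nondecreasing.
- **(M2)** If $Q\preceq Q'$, then $\mathrm{AP}^*(P,Q)\ge\mathrm{AP}^*(P,Q')$ and $\mathrm{Err}^*(P,Q)\le\mathrm{Err}^*(P,Q')$. Indeed, drawing $X'$ given $X$ turns any explanation for $Q$ into one for $Q'$.

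### B.2 PROOF OF THEOREM 6 (VALIDITY)

*Proof.* The average of $j$ i.i.d. vectors in the unit ball has expected distance at most $j^{-1/2}$ from its mean. Changing one vector changes this distance by at most $2/j$. McDiarmid's inequality gives

$$\mathbb P(\text{distance}>r_j)\le\frac\alpha{2j(j+1)}. \tag{14}$$

(a) Apply (14) with indicator features to the calibration scenes, and to $Y_1,\dots,Y_T$ for each $T$. The failure probabilities sum to at most $\alpha$. Outside these failures, the empirical law of the pairs $(X_t,Y_t)_{t\le T}$ is feasible in (6) for every $T$.

(b) The loss $\|s-\mathbf 1_A\|_1$ is affine in $s$ on the cube. By the minimax theorem,

$$V(w,X)=\max_\kappa\Big\{\sum_{x\in X}\min(\kappa_x,1-\kappa_x)+w^\top\mathbb E_\kappa\psi\Big\}, \tag{15}$$

where $\kappa$ ranges over laws on subsets $A\subseteq X$ and $\kappa_x=\kappa(x\in A)$. Thus $f_t(w)=V(w,X_t)-w^\top\hat\psi$ is convex. At $w_t$ it has the subgradient $\mathbb E_{\kappa_t}\psi-\hat\psi$, of norm at most 2.

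Taking $A=Y_t$ in (7) gives

$$\|s_t-\mathbf 1_{Y_t}\|_1\le f_t(w_t)+w_t^\top(\hat\psi-\bar\psi)+w_t^\top(\bar\psi-\psi(Y_t)).$$

The middle term is at most $Rr_n$ on the event $\|\hat\psi-\bar\psi\|_2\le r_n$. The vector $w_t$ is fixed before $Y_t$ is drawn, so the last terms are martingale differences with conditional range at most $2R$. By the Azuma–Hoeffding inequality, their average exceeds $Rr_T$ with probability at most $\alpha/(2T(T+1))$. A union bound with (14) proves the first inequality in (8).

Projected gradient descent with diameter $2R$, subgradient norm at most 2 and steps $R/\sqrt t$ has regret at most

$$\frac{(2R)^2\sqrt T}{2R}+2\sum_{t\le T}\frac R{\sqrt t}\le6R\sqrt T$$

(Zinkevich, 2003). Replacing $\hat\psi$ by $\bar\psi$ in the comparator costs at most $Rr_n$ per step. Since $6/\sqrt T\le3r_T$, the second inequality follows. It uses only the event $\|\hat\psi-\bar\psi\|_2\le r_n$. ∎

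### B.3 PROOF OF THEOREM 7 (EXACT LIMIT)

*Proof.* Write $\Pi=\Pi(P,Q)$, which is a nonempty polytope.

**(a)** For each ordering of the pairs $(X,x)$ with $x\in X$ and $Q(X)>0$, lay the pairs along $[0,\mathbb E|X|]$ as consecutive intervals of length $Q(X)$. Given a law $\beta$ on orderings, define $v_\beta$ as follows. Draw an ordering from $\beta$, and score $(X,x)$ by minus a uniform point of its interval. Other pairs are scored arbitrarily.

Under every ordering, the threshold $-u$ keeps $u$ boxes on average. Hence the curve $G_{\beta,\pi}$ of $v_\beta$ is bilinear in $(\beta,\pi)$. Consider the correspondence

$$(\beta,\pi)\ \mapsto\ \{\beta':G_{\beta',\pi}=G_{\eta_\pi}\}\times\operatorname*{argmin}_{\pi'\in\Pi}\mathrm{AP}(v_\beta,\pi').$$

The first factor is convex, and is nonempty because some ordering sorts $\eta_\pi$. The second is nonempty and convex because (2) is convex in $G$ and $m$ is constant on $\Pi$. The graph is closed by continuity. Kakutani's theorem gives a fixed point $(\beta^*,\pi^*)$. With $v^*=v_{\beta^*}$, every $\pi\in\Pi$ satisfies

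$$\mathrm{AP}(v^*,\pi)\ge\mathrm{AP}(v^*,\pi^*)=\mathrm{AP}(\pi^*)\ge\mathrm{AP}^*.$$

**(b)** We first show that AP is continuous in the law, uniformly over rules. Let $d=|\mathcal X|\,\|\pi-\pi'\|_1$. At any threshold, the expected numbers of kept boxes and of true kept boxes each differ by at most $d$ between the two laws. Both curves are nondecreasing, 1-Lipschitz and zero at the origin. They therefore differ by at most $\min(u,2d)$ at $u$. By (2), the values of $\sqrt{m\,\mathrm{AP}}$ differ by at most $\sqrt{2d}$.

Let $\Pi^r$ contain all laws of pairs $Y\subseteq X$ whose marginals are within $r$ of $P$ and $Q$. By compactness, the largest distance from a member of $\Pi^r$ to $\Pi$ tends to 0 with $r$. Since $m>0$,

$$\Delta(r):=\sup_{\pi\in\Pi^r}\ \inf_{\pi'\in\Pi}\ \sup_v|\mathrm{AP}(v,\pi)-\mathrm{AP}(v,\pi')|\longrightarrow0\qquad(r\to0).$$

By (14), with probability tending to 1, we have $\Pi\subseteq\hat\Pi\subseteq\Pi^{2r_n}$, and the set in (6) is a nonempty subset of $\Pi^{2r_n+r_T}$. On this event,

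$$\inf_{\Pi}\mathrm{AP}(\hat v,\cdot)\ge\inf_{\hat\Pi}\mathrm{AP}(v^*,\cdot)-\tfrac1n\ge\mathrm{AP}^*-\Delta(2r_n)-\tfrac1n.$$

Hence $\underline{\mathrm{AP}}_T\ge\mathrm{AP}^*-2\Delta(2r_n+r_T)-1/n$, which proves the first bound.

For the filter, $m\,\mathrm{Err}^*$ is the maximum of $\mathbb E_Q\sum_x\min(\kappa_x,1-\kappa_x)$ over kernels $\kappa(\cdot\mid X)$ on subsets of $X$, subject to $\mathbb E_Q\kappa(\cdot\mid X)=P$. This is a feasible, bounded linear program. By duality and (15) with indicator features, some $w^*$ satisfies

$$\mathbb E_QV(w^*,X)-w^{*\top}\bar\psi=m\,\mathrm{Err}^*.$$

Eventually $R\ge\|w^*\|_2$, while $R(2r_n+4r_T)\to0$. The second inequality in (8) holds with probability tending to 1. Substitute $w^*$ and apply the law of large numbers. By (15), $V(w^*,X)$ is nondecreasing in $X$, which also covers the case $X_t\subseteq\tilde X_t$.

**(c)** Let the stream have law $\pi\in\Pi$. Condition on everything the method observes. Its outputs are then fixed, and the scenes $Y_t$ are independent with inclusion probabilities $\eta_\pi(X_t,x)$. Each average count below has conditional variance at most $|\mathcal X|^2/T$.

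The conditional mean of the average error is at least $\frac1T\sum_{t,x}\min(\eta_\pi,1-\eta_\pi)$, which tends to $m\,\mathrm{Err}(\pi)$. So the average error is at least $m\,\mathrm{Err}(\pi)-o_{\mathbb P}(1)$.

Let $\hat G$ be the method's test-set curve. For any $\theta\ge0$, the conditional mean of $\hat G(u)$ is at most

$$\theta u+\frac1T\sum_{t\le T}\sum_{x\in X_t}(\eta_\pi(X_t,x)-\theta)_+\ \longrightarrow\ \theta u+\langle(\eta_\pi-\theta)_+,1\rangle.$$

The minimum of the limit over $\theta$ is $G_{\eta_\pi}(u)$. Thus $\mathbb E(\hat G(u)-G_{\eta_\pi}(u))_+\to0$ for each $u$. Since $\hat G(u)\le\min(u,|\mathcal X|)$ and $\frac1T\sum_t|Y_t|\to m$, dominated convergence in (2) gives $\mathrm{AP}_T\le\mathrm{AP}(\pi)+o_{\mathbb P}(1)$.

Now choose $\pi$ attaining the relevant extremum in (4). Under this law, a valid bound passes the stated limit by $\gamma$ with probability at most $\alpha+o(1)$. The observations have the same distribution under every member of $\Pi$, so this holds under all of them. ∎

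### B.4 PROOF OF LEMMA 9 (ENTROPY BOUND)

Define

$$\omega_\lambda(A)=\frac{P(A)}{\prod_{x\in A}\lambda p_x},\qquad S_\lambda(X)=\sum_{A\subseteq X}\omega_\lambda(A).$$

By Bayes' formula, the posterior probability of $A\subseteq X$ under $\pi_\lambda$ is $\omega_\lambda(A)/S_\lambda(X)$. Therefore

$$H(\lambda)=\mathbb E\log S_\lambda(X^\lambda)-\mathbb E\log\omega_\lambda(Y). \tag{16}$$

*Proof of Lemma 9.* Put $\lambda=ca+b$.

**Construction.** Draw $Y$ and $W_a$, and set $X^a=Y\cup W_a$. Then, using fresh randomness at each step:

1. Draw $Y'$ from $\pi(\cdot\mid X^a)$.
2. Draw independent clutter $W_b'$ at level $b$.
3. Draw $A$ from the posterior under $\pi_b$ given the observation $Y'\cup W_b'$.

Since $Y'\sim P$, the observation $Y'\cup W_b'$ has law $Q_b$. Hence $A\sim P$. Moreover, $A$ and $Y'$ are conditionally independent posterior samples given this observation, so $\mathbb E|A\cap Y'|=q(b)$. For $\mathcal G=\sigma(Y,W_a,Y',W_b')$, we also have $H(A\mid\mathcal G)=H(b)$.

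Set $\rho(X,x)=\mathbb P(x\in A\cap Y'\mid X^a=X)$. Then $0\le\rho\le\eta_\pi$ and $\langle\rho,1\rangle=q(b)$. Given $X^a$, the pair $(Y',A)$ is independent of $Y$. Consequently,

$$\langle\rho,1-\eta_a\rangle=\mathbb E|(A\cap Y')\setminus Y|. \tag{17}$$

We bound this quantity with a sum that rewards the use of the original clutter. Let

$$\xi_x=\begin{cases}c,&x\in W_a\setminus Y,\\ 1,&x\in Y\cup(W_b'\setminus W_a),\\ 0,&\text{otherwise},\end{cases}\qquad \tilde S=\sum_{B\subseteq\mathcal X}\omega_\lambda(B)\prod_{x\in B}\xi_x.$$

**Lower bound on $\tilde S$.** For nonnegative numbers $z_B$ and any law $\kappa$ supported where $z_B>0$, Jensen's inequality gives

$$\log\sum_Bz_B\ge H(\kappa)+\mathbb E_\kappa\log z_B.$$

Apply this with the conditional law of $A$ given $\mathcal G$. Since $A\subseteq Y\cup W_a\cup W_b'$, we have $\xi_x\ge1$ on $A$. Since $Y'\setminus Y\subseteq W_a$, we have $\xi_x=c$ on $Y'\setminus Y$. Taking expectations and using (17),

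$$\mathbb E\log\tilde S\ge H(b)+\mathbb E\log\omega_\lambda(A)+\langle\rho,1-\eta_a\rangle\log c. \tag{18}$$

**Upper bound on $\tilde S$.** A box $x$ lies in $W_a\cup W_b'$ with probability at most $(a+b)p_x\le\lambda p_x$. Add further boxes independently to obtain clutter $W_\lambda\supseteq W_a\cup W_b'$ at level $\lambda$.

Given $(Y,W_\lambda)$, the variables $\xi_x$ are independent. They equal 1 on $Y$ and vanish outside $X^\lambda=Y\cup W_\lambda$. For $x\in W_\lambda\setminus Y$,

$$\mathbb E[\xi_x\mid Y,W_\lambda]\le\frac{c\,ap_x+bp_x}{\lambda p_x}=1.$$

Thus $\mathbb E[\tilde S\mid Y,W_\lambda]\le S_\lambda(X^\lambda)$. Jensen's inequality and (16) give

$$\mathbb E\log\tilde S\le H(\lambda)+\mathbb E\log\omega_\lambda(Y). \tag{19}$$

The sets $A$ and $Y$ have the same law, so the terms involving $\omega_\lambda$ in (18) and (19) cancel. This proves (9). ∎

### B.5 PROOFS OF THEOREM 10 AND COROLLARY 11

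We need the derivative of $H$. Identities of this kind are known for Poisson channels (Guo et al., 2008) and planted subgraphs (Mossel et al., 2023). We derive the form used here.

In (16), $\lambda$ enters through the weights and through the law of $W_\lambda$. Applying $\lambda\,d/d\lambda$ to the weights gives $\mathbb E|Y|-\langle\eta_\lambda,1\rangle=0$. Applying it to the product law gives

$$\lambda H'(\lambda)=\mathbb E\sum_{x\in X^\lambda\setminus Y}\log\frac{S_\lambda(X^\lambda)}{S_\lambda(X^\lambda\setminus\{x\})}=\Big\langle1-\eta_\lambda,\ \log\frac1{1-\eta_\lambda}\Big\rangle.$$

Here we used $S_\lambda(X\setminus\{x\})/S_\lambda(X)=1-\eta_\lambda(X,x)$ and the convention $0\log(1/0)=0$.

Let $g(y)=y\log(e/y)$. This function is concave and strictly increasing on $[0,1]$, with $g(1)=1$. From $1-y\le\log(1/y)\le(1-y)/y$ we obtain

$$y(1-y)\le y\log(1/y)\le(1-y)g(y).$$

Put $y=1-\eta_\lambda$, and apply Jensen's inequality with the probability weights $\eta_\lambda/m$. This gives

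$$m-q(\lambda)\ \le\ \lambda H'(\lambda)\ \le\ m\,g\big(1-q(\lambda)/m\big)\ \le\ m. \tag{20}$$

*Proof of Theorem 10.* The first inequality follows from Lemma 4. For the second, (M2) lets us assume $Q=Q_1$. Fix $\pi\in\Pi(P,Q_1)$, and apply Lemma 9 with

$$a=1,\qquad b=\delta/2,\qquad c=1+\delta/2.$$

Note that $\varepsilon\le1$. For every $\lambda\le1+\delta$, (M1) gives $m-q(\lambda)\le m-q(1+\delta)\le m\varepsilon$. Integrating (20),

$$H(1+\delta)-H(\delta/2)\le m\,g(\varepsilon)\log(4/\delta).$$

Also, $\log(1+\delta/2)\ge0.4\,\delta$ and $\langle\eta_\pi-\rho,1\rangle=m-q(\delta/2)\le m\varepsilon$. Hence

$$\langle\eta_\pi,1-\eta_1\rangle\le m\varepsilon+\frac{2.5}\delta\log\Big(\frac4\delta\Big)m\,g(\varepsilon)\le\frac{3.5}\delta\log\Big(\frac4\delta\Big)m\,g(\varepsilon).$$

Finally,

$$\min(\eta_\pi,1-\eta_\pi)\le(1-\eta_1)\eta_\pi+\eta_1(1-\eta_\pi).$$

The two terms on the right have equal totals, because $\langle\eta_\pi,1\rangle=\langle\eta_1,1\rangle=m$. Thus $m\,\mathrm{Err}(\pi)\le2\langle\eta_\pi,1-\eta_1\rangle$. Maximizing over $\pi$ proves (10). ∎

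*Proof of Corollary 11.* Since $\pi_\lambda$ is an explanation, $\mathrm{AP}^*(P,Q_\lambda)\le\mathrm{AP}(\pi_\lambda)$. Conversely, suppose $\mathrm{AP}(\pi_{\lambda'})\to1$, and let $\lambda<\lambda'$. Lemma 4 gives $\mathrm{Err}(\pi_{\lambda'})\to0$. Apply Theorem 10 to the rates $\lambda p_x$ with $\delta=\min(1,\lambda'/\lambda-1)$, and use (M1). This yields $\mathrm{AP}^*(P,Q_\lambda)\to1$. ∎

### B.6 PROOF OF THEOREM 12 (ALL VALUES OF AP)

*Proof.* (a) The function $q$ is nonincreasing with values in $[0,m]$. So there is $j\in\{0,\dots,L-1\}$ such that $a=L^j$ and $b=L^{j+1}$ satisfy $q(a)-q(b)\le m/L$.

Fix $\pi\in\Pi(P,Q_a)$. Lemma 9 applies with $c=2$, because $2a+b\le2K$. By (20),

$$\langle\rho,1-\eta_a\rangle\le m\,\frac{\log(1+2/L)}{\log2}\le\frac{3m}L.$$

Since $\|\rho\|^2\le\langle\rho,1\rangle=q(b)$,

$$\|\eta_a-\rho\|^2\le q(a)-2\Big(q(b)-\frac{3m}L\Big)+q(b)\le\frac{7m}L.$$

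Now $\eta_a\le\eta_\pi+|\eta_a-\rho|$. Monotonicity, subadditivity and (13) give

$$\sqrt{\mathrm{AP}(\pi_a)}\le\sqrt{\mathrm{AP}(\pi)}+\sqrt{14/L}.$$

Both AP values are at most 1, so $\mathrm{AP}(\pi)\ge\mathrm{AP}(\pi_a)-8/\sqrt L$. Minimize over $\pi$. Since $Q\preceq Q_a$ and $a\le K$, (M2) and (M1) give (12).

(b) Split $\mathcal X$ into $J\ge1/\gamma$ blocks of $N$ boxes each, and set $p_x=p=1/(2K)$. To draw $Y$, choose a uniform block and include each of its boxes independently with probability $p$.

Let $Y'$ be the intersection of $W_1$ with an independent uniform block. Then $Y'\sim P$ and $Y'\subseteq X^1$. The block is independent of $X^1$, so every posterior probability under this explanation is at most $1/J$. Hence $\mathrm{AP}^*(P,Q_1)\le1/J\le\gamma$.

At level $K$, the block with the most detections is the true block with probability tending to 1 as $N\to\infty$. Keeping its detections gives recall tending to 1 and precision tending to

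$$\frac p{p+Kp-Kp^2}\ge\frac1{K+1}.$$

The Bayes AP is at least the product of this precision and recall. Taking $N$ large completes the proof. ∎

### B.7 PROOF OF PROPOSITION 13 (TRACKING)

*Proof.* Here $m=k$. Let $y_1,\dots,y_k$ be the true moves. The paths that share exactly the first $j$ moves with $Y$ have total prior probability at most $\prod_{i\le j}\nu(y_i)$. Each of them lies in $X^1$ with probability $e^{-h(k-j)}$. By (16) and Jensen's inequality,

$$H(1)\le\mathbb E\log\sum_{j=0}^k\prod_{i>j}\frac{e^{-h}}{\nu(y_i)}\le\log(k+1)+\mathbb E\max_j\sum_{i>j}\Big(\log\frac1{\nu(y_i)}-h\Big)=O(\sqrt k).$$

The last step is Doob's inequality for a centered random walk.

For $\lambda<1$, (20) and (M1) give $(k-q(\lambda))\log(1/\lambda)\le H(1)$. Thus $\mathrm{AP}(\pi_\lambda)\to1$ by (13). This holds for every $\lambda<1$, so Corollary 11 and (M2) give $\mathrm{AP}^*(P,Q_\lambda)\to1$.

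For $\lambda>1$, note that $S_\lambda$ is the density of $Q_\lambda$ with respect to the law of $W_\lambda$. Hence $\mathbb E\log S_\lambda(X^\lambda)\ge0$, and (16) gives $H(\lambda)\ge k\log\lambda$. By (20) and (M1),

$$k\log\lambda-O(\sqrt k)\le H(\lambda)-H(1)\le k\,g\big(1-q(\lambda)/k\big)\log\lambda.$$

So $q(\lambda)/k\to0$, and (13) gives $\mathrm{AP}(\pi_\lambda)\to0$.

Finally, let $f(x)=\mathbb P(x\in Y)/\mathbb P(x\in X^\lambda)$. A rule whose scores depend only on $x$ has curve at most $G_f$. Moreover,

$$\|f\|^2\le\frac{e^h}\lambda\sum_x\mathbb P(x\in Y)^2=\frac{e^h}\lambda\sum_{j=1}^k\Big(\sum_i\nu(i)^2\Big)^j=O(1).$$

By (13), the AP of such a rule is $O(1/k)$. ∎
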